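\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{defi}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\Sh}{\mathsf{S}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}
\title{Security in the $K$-User Symmetric Gaussian Interference Channel: Approximate Sum Capacity Outside an Outage Set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $K\ge3$ transmitter--receiver pairs sharing a real Gaussian interference channel, where every receiver must decode its own message and learn nothing about the other $K-1$ messages. For the symmetric channel, with equal direct gains and equal cross gains, we approximate the secrecy sum capacity in closed form for $SNR\ge1$ and $INR\ge1$. The formula is accurate to within $2c+O(\log K)$ bits per user outside a fraction $2^{-c}$ of the gains. When $\alpha=\log INR/\log SNR$ is bounded away from $1$, a bounded gap holds with no gain excluded. This determines the secure generalized degrees of freedom for every $\alpha\ne1$. For $K\ge4$, random binning over aligned constellations attains the formula. For $K=3$, the curve has six pieces and a local maximum at $\alpha=18/11$, which we reach with a new code and match with a new converse. We also treat unequal gains. If the cross gains are nonzero algebraic numbers and the direct gains lie in $[1,2]$ and avoid a set of small measure, the secrecy sum capacity is within an SNR-independent gap of $\frac{K(K-1)}{2K-1}\cdot\frac12\log SNR$. The lower bounds hold with strong secrecy and the upper bounds with weak secrecy.
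\end{abstract}

\section{Introduction}
Structured signals allow the secure rates of a Gaussian interference channel to grow with $\log SNR$. Xie and Ulukus proved that, for almost all gains, the $K$-user channel with confidential messages has $\frac{K(K-1)}{2K-1}$ sum secure degrees of freedom (s.d.o.f.) \cite{XU14,XU15}. This is a limit at fixed gains, and it gives little information at a given SNR. Babaheidarian, Salimi and Papadimitratos \cite{BSP16} took up the finite-SNR question. They proposed a two-user lattice jamming scheme for weak and moderately weak interference and outlined an extension to $K>2$. Their sequel \cite{BSP20} defines secrecy against the other receivers jointly and reports one sum s.d.o.f.

The decoder and the interference regimes of \cite{BSP16} come from the symmetric $K$-user channel without secrecy. Its generalized degrees of freedom (GDoF) were found by Jafar and Vishwanath \cite{JV}. Ordentlich, Erez and Nazer \cite{OEN} found its sum capacity to within a constant gap outside an outage set of gains, a type of approximation introduced in \cite{NM}. With secrecy, the symmetric sum GDoF is known for two users \cite{GTJ,Chen}. For more users, secrecy costs no GDoF when the interference is weak enough to be treated as noise \cite{GJ}, and constant gaps are known for some many-to-one channels \cite{HYmany}. The closest work on the symmetric channel is by He and Yener \cite{HY}, who derived achievable secure rates from nested lattice codes. To our knowledge, no matching bounds across the interference regimes have been published for any $K>2$.

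In this work we prove the counterpart of the theorem of \cite{OEN} for confidential messages, for every $K\ge3$. The bound of \cite{XU15} is not tight for this channel. Our converse exploits the fact that any two receivers hear the same sum of the remaining users, and it follows this sum at several noise levels. For $K\ge4$ the converse is met by letting the aligned codewords hide one another, an idea from \cite{KELP,HY}. For $K=3$ we also use the jamming pattern of \cite{XU14,BSP16}, and for $3/2<\alpha<2$ we need a third code that outperforms every mixture of the first two.

Our second result concerns unequal gains. We attain the rate of \cite{XU15} to within a constant gap for all nonzero algebraic cross gains and most direct gains in $[1,2]$. The scheme uses no asymptotic alignment. Each transmitter encodes its message into a simulated copy of its own channel output, and the randomness left over serves as the jamming signal.

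Section~\ref{s2} sets up the model and Section~\ref{s3} states the results. Sections~\ref{s4} and~\ref{s5} prove the lower and upper bounds for the symmetric channel. Section~\ref{s6} treats unequal gains, and Section~\ref{s7} lists what remains open.

\section{Problem Statement}\label{s2}
Over a block of length $N$, receiver $i$ of the symmetric channel observes
\begin{equation}\label{model}
\y_i=\x_i+g\sum_{j\ne i}\x_j+\z_i,\qquad i=1,\dots,K.
\end{equation}
The real gain $g$ is known to all nodes, and $\z_i$ is i.i.d.\ standard Gaussian. The messages $W_j$ are independent and uniform on $\{1,\dots,2^{NR_j}\}$. Transmitter $j$ uses private randomness to map $W_j$ to an input with $\|\x_j\|^2\le NP$. We write $W=(W_1,\dots,W_K)$ and $W_{-i}=(W_j)_{j\ne i}$. Logarithms are binary.

\begin{defi}[Achievable secure rates]
A tuple $(R_1,\dots,R_K)$ is achievable if, for every $\epsilon>0$ and all large $N$, some code lets each receiver $i$ decode $W_i$ with error probability below $\epsilon$, while
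\begin{equation}\label{secrecy}
I(W_{-i};\y_i)\le N\epsilon,\qquad i=1,\dots,K.
\end{equation}
Secrecy is \emph{strong} if $N\epsilon$ can be replaced by $\epsilon$. The secrecy sum capacity $C_s$ is the supremum of $\sum_iR_i$ over achievable tuples.
\end{defi}

This is the constraint of \cite{XU15}: the unintended messages are protected jointly, and receivers do not collude.

\begin{defi}[Interference level]
We assume $SNR=P\ge1$ and $INR=g^2P\ge1$, and put
\[
n=\tfrac12\log SNR,\qquad m=\tfrac12\log INR,\qquad s=|n-m|,\qquad \sigma=(n-m)^+.
\]
For $n>0$ the interference level is $\alpha=m/n$. The weak and moderately weak regimes are $\frac12\le\alpha<\frac23$ and $\frac23\le\alpha<1$.
\end{defi}

\section{Main Results}\label{s3}
Let $\theta=\frac{K-2}{K-1}$ and $\kappa=\max\{\frac13,\frac\theta2\}$. Let $\chi=1$ if $K=3$ and $|g|>1$, and $\chi=0$ otherwise. Define
\begin{equation}\label{Rstar}
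R^*=\sigma+\min\Big\{\kappa m,\ \ \theta(m-s)^++\frac{\chi}{8}(m-2s)^+\Big\}.
\end{equation}

\begin{theorem}\label{t1}
Consider the channel (\ref{model}) with $K\ge3$, $SNR\ge1$ and $INR\ge1$.
\begin{enumerate}
\item[(a)] For every $g$, $\ C_s/K\le R^*+\log K$.
\item[(b)] If $|g|\ne1$, then $C_s/K\ge R^*-c_r\log K$, where $c_r$ depends only on $r=\lfloor m/s\rfloor$.
\item[(c)] For every $P$ and $c\ge1$ there is an outage set of gains, occupying at most a fraction $2^{-c}$ of each interval $\pm[2^k,2^{k+1}]$, $k\in\mathbb Z$, outside which
\[
C_s/K\ge R^*-2c-c_*\log K.
\]
Here $c_*$ is an absolute constant. The outage set contains only gains with $m\ge3s$, that is, $\frac34\le\alpha\le\frac32$.
\end{enumerate}
The lower bounds are achieved with equal rates and strong secrecy.
\end{theorem}

Parts (b) and (c) are proved in Section~\ref{s4}, and part (a) in Section~\ref{s5}.

\begin{corollary}
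Fix $\alpha\ge0$ with $\alpha\ne1$, and let $g^2=P^{\alpha-1}$. The secure GDoF per user, $d_K(\alpha)=\lim_{P\to\infty}C_s/(Kn)$, is given for $K=3$ and for $K\ge4$ by
\[
d_3(\alpha)=\begin{cases}
1-\alpha,&\alpha\le\frac12\\
\frac12,&\frac12\le\alpha\le\frac34\\
1-\frac{2\alpha}3,&\frac34\le\alpha<1\\
\frac\alpha3,&1<\alpha\le\frac{18}{11}\\
\frac{6-\alpha}8,&\frac{18}{11}\le\alpha\le2\\
\frac12,&\alpha\ge2,
\end{cases}
\qquad
d_K(\alpha)=\begin{cases}
1-\alpha,&\alpha\le\frac12\\
1-\alpha+\theta(2\alpha-1),&\frac12\le\alpha\le\frac23\\
1-\alpha+\frac{\theta\alpha}2,&\frac23\le\alpha<1\\
\frac{\theta\alpha}2,&1<\alpha\le2\\
\theta,&\alpha\ge2.
\end{cases}
\]
\end{corollary}

The corollary follows from (a) and (b), because $r=\lfloor\alpha/|1-\alpha|\rfloor$ does not depend on $P$.

\begin{remark}
Without secrecy, the corresponding rate is $\sigma+\min\{m/2,(m-s)^+\}$ \cite{JV,OEN}. For $K\ge4$, secrecy therefore multiplies the second term by $\theta$ and leaves the first unchanged. Some gains must be excluded in (c): at $g=1$ all receivers are statistically equivalent, so $C_s=0$.
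\end{remark}

Next, consider the channel
\begin{equation}\label{general}
\y_i=h_i\x_i+\sum_{j\ne i}g_{ij}\x_j+\z_i.
\end{equation}

\begin{theorem}\label{t2}
Let $K\ge3$ and let the $g_{ij}$ be nonzero real algebraic numbers. There is a constant $c'$, depending only on $K$ and the $g_{ij}$, with the following property. For every $P\ge1$ and $c\ge1$, and all $(h_1,\dots,h_K)\in[1,2]^K$ outside a set of measure at most $2^{-c}$, which may depend on $P$,
\[
\frac{K-1}{2K-1}\cdot\frac12\log P-2c-c'\ \le\ \frac{C_s}{K}\ \le\ \frac{K-1}{2K-1}\cdot\frac12\log P+c'.
\]
The lower bound holds with strong secrecy.
\end{theorem}

The upper bound here is due to Xie and Ulukus \cite{XU15}; our contribution is the lower bound. Both are proved in Section~\ref{s6}.

\section{Achievability Scheme}\label{s4}
As in \cite{BSP16}, we concatenate a structured inner code with a random outer code. Our inner code occupies a single channel use.

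\begin{defi}[Inner code]
Each user $j$ independently draws a seed with finitely many values. From it the user computes a symbol $V_j$ and a real number $C_j$ with $|C_j|\le\sqrt P/2$. Receiver $i$ is assigned a \emph{label} $T_i$, which is a function of all the seeds. For $0<\delta\le1$, the code is \emph{$\delta$-separated} if there are maps $\varphi_i$ such that
\[
\Big|C_i+g\sum_{j\ne i}C_j-\varphi_i(T_i)\Big|\le1
\]
and $\varphi_i$ sends distinct labels to points at least $\delta2^\sigma$ apart. The \emph{value} of the code is
\[
\rho=\min_iI(V_i;T_i)-\max_{i,\cS}\frac{I(V_\cS;T_i|V_i)}{|\cS|},
\]
where $\cS$ runs over the nonempty sets of users that do not contain $i$.
\end{defi}

\begin{proposition}\label{p1}
Given a $\delta$-separated inner code of value $\rho$, all users can simultaneously achieve the rate $[\sigma+\rho-\log(1/\delta)-O(\log K)]^+$ with strong secrecy. The implied constant is absolute.
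\end{proposition}

Subsections A--D prove this proposition, and Subsections E--G construct the inner codes.

\subsection{Codebook construction}
Following \cite{ETW}, we add a private layer that reaches the other receivers below the noise. Let the $B_j$ be uniform on $\frac12\{0,1,\dots,\lfloor2^\sigma\rfloor-1\}$, independent of each other and of the seeds. Put $X_j=C_j+B_j$ and $\tilde V_j=(V_j,B_j)$. Then $|X_j|\le\sqrt P$, $|gB_j|\le\frac12$ and $H(B_j)\ge\sigma-1$. One use of the channel gives
\begin{equation}\label{oneuse}
Y_i=\varphi_i(T_i)+B_i+E_i+Z_i,\qquad|E_i|\le K,
\end{equation}
where $E_i$ is a function of the seeds and the $B_j$. Each user draws $2^{N(R+R')}$ outer codewords i.i.d.\ from the law of $\tilde V_j$ and arranges them in $2^{NR}$ bins of size $2^{NR'}$. Let $\mathcal C$ denote all the codebooks.

\subsection{Encoding}
User $j$ picks a codeword $\vv_j$ uniformly from bin $W_j$. It generates $\x_j$ letter by letter from the conditional law of $X_j$ given $\tilde V_j$. The power constraint holds for every realization.

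\subsection{Decoding}
Averaged over $\mathcal C$, the other users' inputs are i.i.d. Joint typicality decoding of $\vv_i$ therefore succeeds if $R+R'<I(\tilde V_i;Y_i)$.

We use the Ozarow--Wyner bound \cite{OW}: if the values of a discrete real variable $A$ are at least $\eta$ apart, then
\[
H(A|Y)\le\tfrac12\log\Big(2\pi e\big(\eta^{-2}\,\mathbb E(Y-A)^2+\tfrac1{12}\big)\Big).
\]
Applied to (\ref{oneuse}), it gives $H(T_i|Y_i)\le\log(1/\delta)+O(\log K)$ and $H(B_i|T_i,Y_i)=O(\log K)$. Hence
\begin{equation}\label{dec}
I(\tilde V_i;Y_i)\ge I(\tilde V_i;T_i,B_i)-H(T_i,B_i|Y_i)\ge I(V_i;T_i)+\sigma-\log(1/\delta)-O(\log K).
\end{equation}

\subsection{Analysis of Security}
We use the standard resolvability argument \cite{Hay,YA}. Let $p(\y_i|\vv_i,\vv_\cS)$ be the product densities induced by the single-letter law, and let $\imath_\cS=\log\frac{p(\y_i|\vv_i,\vv_\cS)}{p(\y_i|\vv_i)}$. Since $\vv_i$ is independent of $W_{-i}$ given $\mathcal C$,
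\[
I(W_{-i};\y_i|\mathcal C)\le I(W_{-i};\y_i|\vv_i,\mathcal C)\le\mathbb E\log\frac{p(\y_i|\vv_i,W_{-i},\mathcal C)}{p(\y_i|\vv_i)}.
\]
The numerator is an average over the $2^{N(K-1)R'}$ tuples of codewords in the bins $W_{-i}$. Condition on the transmitted codewords and on $\y_i$, and move the expectation over the unsent codewords inside the logarithm by Jensen's inequality. A tuple whose indices agree with the transmitted ones exactly on $\cS$ contributes $p(\y_i|\vv_i,\vv_\cS)$. Such tuples form at most a fraction $2^{-N|\cS|R'}$ of all tuples. Thus, for $0<\lambda\le1$,
\[
I(W_{-i};\y_i|\mathcal C)\le\mathbb E\log\Big(1+\sum_{\cS\ne\emptyset}2^{\imath_\cS-N|\cS|R'}\Big)\le\frac{\log e}{\lambda}\sum_{\cS\ne\emptyset}\mathbb E\,2^{\lambda(\imath_\cS-N|\cS|R')}.
\]
Each $\imath_\cS$ is a sum of $N$ i.i.d.\ terms that are bounded above and have mean $I(\tilde V_\cS;Y_i|\tilde V_i)$. If $|\cS|R'$ exceeds this mean for all $i$ and $\cS$, the right side decays exponentially in $N$ for small $\lambda$. Some codebook then has both vanishing error probability and vanishing leakage. Finally, (\ref{oneuse}) gives
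\begin{equation}\label{leak}
I(\tilde V_\cS;Y_i|\tilde V_i)\le I(V_\cS;T_i|V_i)+h(E_i+Z_i)-h(Z_i)\le I(V_\cS;T_i|V_i)+\tfrac12\log(1+K^2).
\end{equation}
Proposition~\ref{p1} follows from (\ref{dec}) and (\ref{leak}).

\subsection{Three integer codes}
We first specify symbols and labels over the integers. The real numbers $C_j$ are chosen in the next two subsections. Let all $t_j$ and $u_j$ be independent and uniform on $\{0,\dots,Q-1\}^\ell$. A nonempty sum of at most $K$ of them has entropy between $\ell\log Q$ and $\ell\log(KQ)$.

\emph{Code I} (mutual masking, as in \cite{KELP,HY}). Let $V_j=t_j$. The label has $d=2$ parts:
\[
T_i=(T_{i,0},T_{i,1})=\Big(t_i,\ \sum_{j\ne i}t_j\Big).
\]
Here $I(V_\cS;T_i|V_i)$ is at most $\ell\log K$ if $|\cS|<K-1$, and at most $\ell\log(KQ)$ if $|\cS|=K-1$. Hence $\rho\ge\theta\ell\log Q-\ell\log K$.

\emph{Code II} (jamming one's own receiver, as in \cite{XU14,BSP16}). Let $V_j=t_j$. The label has $d=3$ parts:
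\[
T_i=(T_{i,0},T_{i,1},T_{i,2})=\Big(t_i,\ u_i+\sum_{j\ne i}t_j,\ \sum_{j\ne i}u_j\Big).
\]
We have $H(T_i|V_i)\le2\ell\log(KQ)$ and $H(T_i|V_1,\dots,V_K)\ge2\ell\log Q$. Hence $\rho\ge\ell\log Q-2\ell\log K$.

\emph{Code III} (for $K=3$). Indices are taken modulo $3$, and $j=i+1$, $k=i+2$. User $i$ draws ten independent symbols uniformly from $\{0,\dots,Q-1\}$. Two of them are scalars $v,v'$. The other eight are the first two coordinates of four vectors $p,q,p',q'\in\mathbb Z^3$, each with coordinate sum zero. The user sets $V_i=(v,v',p',q')$ and uses $p,q$ for jamming. It defines $a,a'\in\mathbb Z^3$ by
\begin{equation}\label{codeIII}
\begin{aligned}
a_i&=p'_k-q'_j,& a_j&=v-p_i,& a_k&=v'-q_i,\\
a'_i&=-q'_j,& a'_j&=-q'_k,& a'_k&=a_k-p'_j.
\end{aligned}
\end{equation}
Its array $x_i$ has $(a,p,q)$ on level $0$ and $(a',p',q')$ on level $1$. Third coordinates of zero-sum vectors are not stored, so each level has seven entries. Let $\Sh$ move each level $l$ to level $l+1$. The label $T_i$ is
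\[
\Sh x_i+x_j+x_k\quad\text{with the $a$-part of level $2$ deleted.}
\]
It has $18$ entries.

\begin{lemma}\label{l1}
Code III has value $\rho\ge6\log Q-O(1)$.
\end{lemma}
\begin{IEEEproof}
For any array whose first two levels are $(a,p,q)$ and $(a',p',q')$, define the checks
\[
f_l=a'_{l+1}+p'_l-a_{l+1},\qquad f'_l=a'_{l+2}+q'_l.
\]
By (\ref{codeIII}), $f_l(x_i)=f'_l(x_i)=0$ for $l\ne i$, while $f_i(\Sh x_i)=v$ and $f'_i(\Sh x_i)=v'$. So $f_i(T_i)$, $f'_i(T_i)$ and level $2$ of $T_i$ reveal $V_i$, and $I(V_i;T_i)=6\log Q$. Given $V_i$, six independent linear forms of $T_i$ are known. Therefore $H(T_i|V_i)\le12\log Q+O(1)$.

It remains to show that $H(T_i|V_1,V_2,V_3)=12\log Q$. By linearity, it suffices to show that all twelve jamming symbols vanish when $V_1=V_2=V_3=0$ and $T_i=0$. Mark users by superscripts and write $e_l$ for the unit vectors. Then
\[
a^{(l)}=-p^{(l)}_le_{l+1}-q^{(l)}_le_{l+2},\qquad a'^{(l)}=-q^{(l)}_le_{l+2}.
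\]
The $(p,q)$-part of level $1$ of $T_i$ gives $p^{(i)}=q^{(i)}=0$. The $a$-part of level $1$ then gives $q^{(j)}_j=q^{(k)}_k=0$, and the $a$-part of level $0$ gives $p^{(j)}_j=p^{(k)}_k=0$. Level $0$ also gives $p^{(j)}=-p^{(k)}$. This zero-sum vector has two zero coordinates, so it vanishes. The same holds for $q^{(j)}=-q^{(k)}$.
\end{IEEEproof}

\subsection{Multilevel placement: proof of Theorem~\ref{t1}(b)}
Put $(\gamma,\mu)=(g,g)$ if $|g|>1$, and $(\gamma,\mu)=(1/g,1)$ otherwise. Then $|\gamma|=2^s$ and $|\mu|\sqrt P=2^{\sigma+m}$. We expand the signals in powers of $\gamma$, in the spirit of \cite{JV}.

Write $m=rs+b$ with $0\le b<s$. Split $s$ into nonnegative \emph{widths} $\beta_1,\beta_2,\dots$, of which an initial group sums to $b$. We call the index $k$ a \emph{chain}. Its \emph{length} is $r+1$ in the initial group and $r$ otherwise. For an integer array $z=(z_{k,l})_{l\ge0}$, define
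\[
\langle z\rangle=\sum_{k,l}z_{k,l}\,2^{-(\beta_1+\dots+\beta_k)}\gamma^{-l}.
\]
The shift $\Sh$ satisfies $\langle\Sh z\rangle=\langle z\rangle/\gamma$. If $C_j=\frac12\sqrt P\langle x_j\rangle$ for all $j$, then $C_i+g\sum_{j\ne i}C_j=\frac12\mu\sqrt P\langle z_i\rangle$, where
\begin{equation}\label{zi}
z_i=\Sh x_i+\sum_{j\ne i}x_j\quad(|g|>1),\qquad z_i=x_i+\Sh\sum_{j\ne i}x_j\quad(|g|<1).
\end{equation}

Call position $(k,l)$ \emph{visible} if $l$ is less than the length of chain $k$. Order the positions by $l$ and then by $k$. The visible positions come first, and the last of them has a weight of modulus $2^{-m}$. We will use at most $\nu=12(r+3)$ positions. Suppose that
\begin{equation}\label{guard}
|z_{k,l}|\le2^{\beta_k}/(2\nu)\quad\text{for all }k,l.
\end{equation}
Then $|\langle z\rangle|\le1$, and the terms after any position sum in modulus to at most half the modulus of its weight. Consequently,
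\begin{equation}\label{digits}
|\langle z\rangle|\ge2^{-m-1}\ \text{ if some visible entry is nonzero},\qquad|\langle z\rangle|\le2^{-m-1}\ \text{ otherwise}.
\end{equation}

We group the chains into blocks. The chains of a block have a common width $\beta$, and different blocks carry independent codes. Unused chains carry zeros.

\emph{Codes I and II} use $d$ chains of a common length $\ell\ge d$. On the $d\ell$ visible positions, $\Sh$ acts as a nilpotent matrix $S_0$ with $d$ Jordan blocks of size $\ell$. We claim that some integer $d\ell\times\ell$ matrix $M$ satisfies
\begin{equation}\label{det}
\det[M,\ S_0M,\ \dots,\ S_0^{d-1}M]\ne0.
\end{equation}
If $S_0$ is replaced by a nilpotent matrix with $\ell$ Jordan blocks of size $d$, the generators of the blocks give such an $M$. By the Gerstenhaber--Hesselink theorem \cite[Thm.~6.2.5]{CM}, the closure of a complex nilpotent conjugacy class contains every class whose Jordan partition it dominates. Since $\ell\ge d$, the partition $(\ell,\dots,\ell)$ dominates $(d,\dots,d)$. So (\ref{det}) holds for a conjugate of $S_0$, and hence for $S_0$ with some complex $M$. A nonzero polynomial is nonzero at some integer point, which proves the claim.

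For Code I take $x_j=Mt_j$. For Code II take $x_j=Mt_j+\Sh Mu_j$ if $|g|<1$, and $x_j=\Sh Mt_j+Mu_j$ if $|g|>1$. By (\ref{zi}), $z_i=\sum_{l<d}\Sh^lMT_{i,l}$, with the parts of the label in reverse order when $|g|>1$. Thus $T_i$ determines $z_i$. By (\ref{det}), the visible part of $z_i$ determines $T_i$.

\emph{Code III} is used only when $|g|>1$, so that $\sigma=0$. Its $a$-part occupies three chains of length $2$, and its $(p,q)$-part occupies four chains of length $3$. Its label is exactly the visible part of $z_i$.

In each block let $Q=\lceil\epsilon_r2^\beta/K\rceil$. Here $\epsilon_r>0$ depends only on $r$ and is small enough that (\ref{guard}) holds for every $x_j$, every $z_i$, and all differences of two such arrays. The overall label is the tuple of the block labels. Let $\varphi_i$ be $\frac12\mu\sqrt P\langle z_i\rangle$ with the invisible entries of Code III omitted. By (\ref{digits}), the omitted part has modulus at most $1$, and the code is $\frac14$-separated. Its value is at least the sum of the block values.

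We now count, omitting terms of size $O_r(\log K)$. Chains of length $\ell$ and total width $w$ yield $\theta\ell w/2$ with Code I and $\ell w/3$ with Code II.
\begin{itemize}
\item If $r\le1$, Code I on the chains of length $2$, if there are any, gives $\theta(m-s)^+$.
\item If $r\ge2$ and $K\ge4$, Code I on all chains gives $\theta m/2$.
\item If $r\ge3$ and $K=3$, Code II on all chains gives $m/3$.
\item If $r=2$ and $K=3$, Code I on the short chains and Code II on the long chains give $(s-b)/2+b=(m-s)/2$.
\end{itemize}
In the last case, when $|g|>1$, first set aside one block of Code III with $\beta=\min\{(s-b)/3,\,b/4\}$. It yields $6\beta$ where the other two codes would yield $\frac32\beta+4\beta$. The total becomes
\[
\frac{m-s}2+\frac\beta2=\min\Big\{\frac m3,\ \frac{m-s}2+\frac{m-2s}8\Big\}.
\]
In every case the total is at least $R^*-\sigma$. Proposition~\ref{p1} now gives part (b).

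\subsection{Single-level placement: proof of Theorem~\ref{t1}(c)}
Part (b) covers $m<3s$ with an absolute constant. For $m\ge3s$ we need a Diophantine estimate that is uniform in the size of the gain. Its use of the discriminant is classical \cite{Spr}.

\begin{lemma}\label{l2}
Let $d\in\{2,3\}$, $1\le G\le H$, $0<\epsilon\le1$ and $\eta=\epsilon(G/H)^{d-1}$. Consider the $\gamma\in[G,2G]$ such that $|p(\gamma)|<\eta$ for some nonzero integer polynomial $p$ of degree less than $d$ with coefficients bounded by $H$. They form a set of measure $O(G\sqrt\epsilon)$.
\end{lemma}
\begin{IEEEproof}
Write $p=p_2\gamma^2+p_1\gamma+p_0$. We count only polynomials that exclude at least one point; nonzero constants exclude none.

If $p$ is linear, then $1\le|p_1|\le2H/G$ and $|p_0|\le3G|p_1|$, and $p$ excludes measure at most $2\eta/|p_1|$. The total is
\begin{equation}\label{linear}
O(\eta H).
\end{equation}
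This count is valid for all $H\ge1$ and $\eta\le1$. With our parameters it is $O(\epsilon G)$.

Now let $d=3$ and, changing sign if necessary, $p_2\ge1$. At an excluded point, $|p_2\gamma+p_1|\le2H/G$. Hence $p_2\le3H/G$, $|p_1|\le2Gp_2+2H/G$, and $p'(\gamma)\ge p_2G-2H/G$.

Suppose $p_2\ge4H/G^2$. Then $p'\ge p_2G/2$ on the excluded set, which therefore has measure at most $4\eta/(p_2G)$. There are $O(Gp_2H)$ pairs $(p_1,p_0)$. Summing over $p_2\le3H/G$ gives $O(\eta H^2/G)=O(\epsilon G)$.

Suppose $p_2<4H/G^2$, so that $|p_1|\le10H/G$. Let $D=p_1^2-4p_0p_2$, so that $p'(\gamma)^2=D+4p_2p(\gamma)$. For $D\ne0$, the set $\{y:|y^2-D|<x\}$ has measure at most $5x/\sqrt{|D|}$. Substituting $y=p'(\gamma)$ shows that $p$ excludes measure at most $10\eta/\sqrt{|D|}$. As $p_0$ varies, $D$ runs through at most $2H+1$ integers spaced $4p_2$ apart. The sum of $|D|^{-1/2}$ over the nonzero ones is $O(\sqrt{H/p_2})$. Summing over $p_1$ and $p_2$ gives $O(\eta H^2/G^2)=O(\epsilon)$.

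Finally, if $D=0$, then $p$ is a positive integer times $q^2$, where $q$ is a linear integer polynomial with coefficients bounded by $\sqrt H$. At an excluded point $|q(\gamma)|<\sqrt\eta$. By (\ref{linear}), these polynomials exclude measure $O(\sqrt{\eta H})=O(G\sqrt\epsilon)$.
\end{IEEEproof}

Use Code I if $K\ge4$ and Code II if $K=3$, with $\ell=1$ and $Q=\lfloor2^{m/d}\rfloor$. The value is at least $\kappa m-O(\log K)$. Let $\Delta=\sqrt P/(4Q\mu^{d-2})$. Send $C_j=\Delta t_j$ for Code I and $C_j=\Delta(t_j+gu_j)$ for Code II, so that $|C_j|\le\sqrt P/2$. The noiseless output is exactly $\varphi_i(T_i)=\Delta\sum_lg^lT_{i,l}$. Two distinct labels give points at distance
\begin{equation}\label{dist}
\frac{2^{\sigma+m}}{4Q|\gamma|^{d-1}}\,|p(\gamma)|\ \ge\ \frac{2^\sigma}4\Big(\frac Q{|\gamma|}\Big)^{d-1}|p(\gamma)|,
\end{equation}
where $p$ is a nonzero integer polynomial of degree less than $d$ with coefficients bounded by $KQ$.

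Fix $P$ and an interval $\pm[2^k,2^{k+1}]$ that contains a gain with $m\ge3s$. On this interval, $|\gamma|$ ranges over some $[G,2G]$ with $G\ge1$, and $m$ varies by one. Let $H$ be the maximum of $K2^{m/d}$ on the interval. Then $G\le H$, and $KQ\le H\le4KQ$ at each gain with $m\ge3s$.

Apply Lemma~\ref{l2} with $\epsilon$ equal to a small absolute constant times $4^{-c}$. The sign of $\gamma$ does not matter, and the map $g\mapsto1/g$ changes relative measure by at most a factor of two. So at most a fraction $2^{-c}$ of the interval is excluded. At the remaining gains with $m\ge3s$, (\ref{dist}) shows that the code is $\delta$-separated with $\delta=\epsilon/(4(8K)^2)$. Proposition~\ref{p1} gives part (c).

\section{Converse}\label{s5}
\subsection{Basic inequalities}
For a bounded random vector $A\in\mathbb R^N$ and a discrete variable $T$, put
\[
\Phi(A|T)=\tfrac1N\big[h(A+\z|T)-h(\z)\big],
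\]
where $\z$ is an independent standard Gaussian vector. If the coordinates of $A$ have average variance $v$, then $\Phi(A|T)\le\Phi(A)\le\frac12\log(1+v)$.

\begin{lemma}\label{l3}
Let $A,B,C$ be independent and let $0<|t|\le1$. Then
\begin{gather}
\Phi(A)\le\Phi(A+B),\qquad\Phi(A+B+C)+\Phi(C)\le\Phi(A+C)+\Phi(B+C),\label{sub}\\
0\le\Phi(A)-\Phi(tA)\le\Phi(A+B)-\Phi(tA+tB)\le\log(1/|t|).\label{scale}
\end{gather}
The same holds given $T$ if $A,B,C$ are independent given $T$. Moreover, for any $A$ and $T$,
\begin{equation}\label{mono}
\Phi(tA)-\Phi(tA|T)=\tfrac1NI(T;tA+\z)\ \text{ is nondecreasing in }|t|\in(0,\infty).
\end{equation}
\end{lemma}
\begin{IEEEproof}
We have $\Phi(A+B)-\Phi(A)=\frac1NI(B;A+B+\z)\ge0$. This mutual information cannot increase when an independent vector is added to the output or when the signal is scaled down. That proves (\ref{sub}), which is the submodularity inequality of \cite{Mad}, and the first two inequalities of (\ref{scale}). The last one follows from $h(tA+\z)\ge h(A+\z)+N\log|t|$, applied to $A+B$. Statement (\ref{mono}) is data processing.
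\end{IEEEproof}

Taking $C=0$ in (\ref{sub}) shows that $\Phi$ is subadditive.

Take a sequence of reliable and secure codes with sum rate $KR$. Concatenate $K!$ independent copies of each code, one for every permutation of the users. Every user now has rate $R$, and all values of $\Phi$ below are invariant under permutations of the users. Both $H(W_i|\y_i)$ and $I(W_{-i};\y_i)$ are $o(N)$. We omit $o(1)$ terms throughout. Let $\e=g(\x_2+\dots+\x_K)$ and
\[
F_k(t)=\Phi\big(t(\x_1+\dots+\x_k)\big),\qquad U_k(t)=\Phi\big(t(\x_1+\dots+\x_k)\,|\,W\big),\qquad J=\Phi(\x_1+\e|W_1).
\]
By (\ref{sub}), $F_k$ and $U_k$ are nondecreasing and concave in $k$, and they vanish at $k=0$.

\begin{lemma}\label{l4}
These quantities satisfy
\begin{align}
R+J&\le\Phi(\x_1+\e),\label{b1}\\
F_{K-1}(g)\le J&\le U_1(1)+U_{K-1}(g),\label{b2}\\
R&\le F_1(1)-U_1(1),\label{b3}\\
R&\le F_2(1)-U_2(1)+J-F_{K-2}(g).\label{b4}
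\end{align}
\end{lemma}
\begin{IEEEproof}
Fano's inequality gives (\ref{b1}). Removing $\e$ from the output gives (\ref{b3}). Since
\[
I(W_{-1};\y_1|W_1)\le I(W_{-1};\y_1)+H(W_1|\y_1)=o(N),
\]
we have $J=\Phi(\x_1+\e|W)$. Now (\ref{sub}), applied given $W_1$ and given $W$, yields the two sides of (\ref{b2}).

For (\ref{b4}), let $\f=g(\x_3+\dots+\x_K)$, the signal that receivers $1$ and $2$ both hear. Removing $g\x_2$ from $\y_1$ gives $R\le\Phi(\x_1+\f)-\Phi(\x_1+\f|W_1)$. By (\ref{sub}) and data processing,
\begin{align*}
\Phi(\x_1+\f)&\le\Phi(\x_1+\x_2+\f)\\
&\le F_2(1)-U_2(1)+\Phi(\x_1+\x_2+\f|W_1,W_2)\\
&\le F_2(1)-U_2(1)+\Phi(\x_1+\f|W_1)+\Phi(\x_2+\f|W_2)-\Phi(\f).
\end{align*}
Finally, $\Phi(\x_2+\f|W_2)\le\Phi(\x_2+\f+g\x_1|W_2)=J$ and $\Phi(\f)=F_{K-2}(g)$.
\end{IEEEproof}

\subsection{A bound for all gains}
Let $R_0=R-\sigma$ and $\bar U_k=U_k(\max\{1,|g|\})$. We have $F_k(1)-U_k(1)\le\sigma+F_k(g)-\bar U_k$. This follows from (\ref{scale}) if $|g|\le1$ and from (\ref{mono}) otherwise. Lemma~\ref{l4} therefore gives
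\begin{equation}\label{three}
R_0\le F_1(g)-\bar U_1,\qquad R_0\le F_2(g)-\bar U_2+J-F_{K-2}(g),\qquad J\le\bar U_1+\bar U_{K-1}.
\end{equation}
For $K=3$, adding the three inequalities gives $2R_0\le F_2(g)\le J$. For $K\ge4$, the second gives $R_0\le J-\bar U_2$. Concavity and $\bar U_1\ge\bar U_2/2$ give
\[
J\le\bar U_1+\bar U_2+(K-3)(\bar U_2-\bar U_1)\le\tfrac K2\bar U_2,
\]
so $R_0\le(1-2/K)J$. In both cases $R_0\le\kappa(R_0+J)$. By (\ref{b1}) and the power constraint, $R_0+J\le m+\frac12\log(K+1)$. Hence
\begin{equation}\label{A}
R\le\sigma+\kappa m+\log K.
\end{equation}

\subsection{Cross gains of modulus at most one}
Here $\sigma=s$. Define
\[
D=U_1(g)+F_{K-1}(g)-F_1(g).
\]
We prove two bounds on $R_0$, one decreasing and one increasing in $D$.

Let $t=2^{-\max\{m,s\}}$. Then $t\le|g|$ and $\Phi(t\e)\le\frac12\log K$. By (\ref{scale}) and subadditivity,
\[
\Phi(\x_1+\e)\le\max\{m,s\}+F_1(t)+\tfrac12\log K.
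\]
Applying (\ref{scale}) given $W_1$, with $A=\e$ and $B=\x_1$, gives
\[
J\ge\Phi(t\x_1+t\e|W_1)+\Phi(\e)-\Phi(t\e)\ge U_1(t)+F_{K-1}(g)-\tfrac12\log K.
\]
Insert both in (\ref{b1}), and use $F_1(t)-U_1(t)\le F_1(g)-U_1(g)$ from (\ref{mono}). The result is
\begin{equation}\label{w1}
R_0\le(m-s)^+-D+\log K.
\end{equation}

Next, (\ref{scale}) gives $F_2(1)\le\sigma+F_2(g)$ and $U_1(1)-U_2(1)\le U_1(g)-U_2(g)$. With (\ref{b2}) and (\ref{b4}), these yield
\begin{equation}\label{w2}
\begin{aligned}
R_0&\le F_2(g)-F_{K-2}(g)+U_1(g)+U_{K-1}(g)-U_2(g)\\
&\le F_{K-1}(g)-F_1(g)+(K-2)U_1(g)\ \le\ (K-2)D.
\end{aligned}
\end{equation}
Eliminating $D$ from (\ref{w1}) and (\ref{w2}) gives $R_0\le\theta(m-s)^++\log K$. Together with (\ref{A}), this proves part (a) for $|g|\le1$.

\subsection{Cross gains of modulus greater than one}
Here $\sigma=0$ and $m-s=n$. Let $t=2^{-n}$, so that $\Phi(t\x_j)\le\frac12$. Put
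\[
\tau=F_{K-1}(tg),\qquad b=(m-2s)^+=\big(\log(1/|tg|)\big)^+.
\]
By secrecy and (\ref{mono}), $\Phi(t\x_1+t\e)=\Phi(t\x_1+t\e|W_{-1})$. Hence
\begin{equation}\label{top}
\tau\le U_{K-1}(tg)+\tfrac12,\qquad F_{K-1}(1)-U_{K-1}(1)\le b+\tfrac12.
\end{equation}
The second inequality follows from the first by (\ref{mono}) if $|tg|\ge1$, and by (\ref{scale}) otherwise.

If $m\ge2n$, then $b=0$, and (\ref{top}) gives $F_1(1)\le(K-1)U_1(1)+\frac12$. Combining this with (\ref{b3}) and $F_1(1)\le n+\frac12$ gives $R\le\theta n+\frac12$, as required. If $m<2n$ and $K\ge4$, then $R^*=\kappa m$ and (\ref{A}) suffices.

There remains the case $K=3$ with $n<m<2n$. Write $F=F_1(g)$. By (\ref{three}), $J\le3\bar U_1\le3(F-R)$. By (\ref{b4}) and (\ref{top}), $R\le b+\frac12+J-F$. Therefore
\begin{equation}\label{k1}
4R\le2F+b+\tfrac12.
\end{equation}
To bound $F$ from above, take an independent copy $(\hat W,\hat\x_1,\hat\x_2)$ of $(W,\x_1,\x_2)$ and consider
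\[
\Gamma=\Phi\big(\hat\x_1+\hat\x_2+g(\x_1+\x_2+\x_3)\,\big|\,\hat W\big).
\]
Apply (\ref{sub}) with $A=\hat\x_1+g\x_2$, $B=\hat\x_2+g\x_1$ and $C=g\x_3$. The sums $A+C$ and $B+C$ reproduce the noiseless outputs of receivers $1$ and $2$, so $\Gamma\le2J-F$. Next apply (\ref{scale}) with $A=\hat\x_1+\hat\x_2$ and $B=g(\x_1+\x_2+\x_3)$. This gives
\[
\Gamma\ge F_3(tg)+U_2(1)-U_2(t)\ge\tau+U_2(tg)-1\ge2\tau-\tfrac32,
\]
where we used $|tg|<1$ and (\ref{top}). Finally, (\ref{b1}) and (\ref{scale}) give $R+J\le n+\tau+\frac12$. Eliminating $\Gamma$, $\tau$ and $J$ leaves
\begin{equation}\label{k2}
2R+F\le2n+\tfrac52.
\end{equation}
By (\ref{k1}) and (\ref{k2}), $8R\le4n+b+\frac{11}2$. Together with (\ref{A}), this completes the proof of Theorem~\ref{t1}(a).

\section{The Case of Unequal Gains}\label{s6}
We now prove Theorem~\ref{t2}. In this section, implied constants depend only on $K$ and the $g_{ij}$.

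\subsection{Upper bound}
We rederive the bound of \cite{XU15} to show that its constant is uniform in the $h_i$. Let $J_i$ be the value of $\Phi$ for the noiseless output of receiver $i$ given $W_i$, and let $u_j=\Phi(\x_j|W_j)$. By (\ref{scale}), multiplying a vector by one of the gains changes $\Phi$ by $O(1)$. The proofs of (\ref{b1})--(\ref{b3}) then give, up to $O(1)$ and with cyclic indices,
\[
R_i+J_i\le n,\qquad J_i\le\sum_ju_j,\qquad R_i\le\Phi(\x_i)-u_i\le J_{i+1}-u_i.
\]
The averages over $i$ therefore satisfy $R+J\le n+O(1)$ and $R\le(1-1/K)J+O(1)$. Hence $R\le\frac{K-1}{2K-1}n+O(1)$.

\subsection{Lower bound}
Define $Q$ by $Q^{2K-1}=\sqrt P$. We take the inputs from a lattice that the cross gains preserve up to a fixed denominator, as in real alignment \cite{Mot}. Let $\omega_1,\dots,\omega_D$ be an integral basis of the number field generated by the $g_{ij}$. Let $q$ be a positive integer such that all $qg_{ij}$ are algebraic integers. With $M=Q^{K/D}$, put
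\[
\mathcal A(L)=\frac{\lambda\sqrt P}M\Big\{\sum_ka_k\omega_k:\ a_k\in\mathbb Z,\ |a_k|\le LM\Big\}.
\]
Choose the constant $\lambda>0$ so that $q\mathcal A(1)\subset[-\sqrt P/2,\sqrt P/2]$. Let all $X_j$ and $X'_j$ be independent and uniform on $q\mathcal A(1)$. Define
\[
G_i=\sum_{j\ne i}g_{ij}X_j,\qquad T_i=\lfloor h_iX_i+G_i\rfloor,\qquad V_i=\lfloor h_iX_i+X'_i\rfloor.
\]
User $i$ transmits $X_i$. Its symbol $V_i$ simulates the label $T_i$, with $X'_i$ in place of the interference. The proof of Proposition~\ref{p1}, with $\sigma=0$, $\delta=1$ and $\varphi_i$ the identity, applies unchanged to the channel (\ref{general}). So every user can achieve
\begin{equation}\label{rate2}
\min_iI(V_i;T_i)-\max_iI(V_{-i};T_i|V_i)-O(1).
\end{equation}

For a large constant $L$, the set $\cB=\mathcal A(L)$ contains all values of $G_i-X'_i$. It also contains all differences of two values of $X_j$, of $g_{ij}X_j$, or of $G_i$. Both $|\mathcal A(1)|$ and $|\cB|$ are $\Theta(Q^K)$. Since $T_i-V_i$ is within $1$ of an element of $\cB$,
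\begin{equation}\label{e1}
H(T_i|V_i)\le K\log Q+O(1).
\end{equation}
A nonzero algebraic integer has norm at least one in modulus. If its conjugates are $O(M)$, its modulus is therefore $\Omega(M^{1-D})$. Hence the points of $\cB$ are at least $\eta=\Theta(Q^{K-1})$ apart. We may assume $\eta\ge2$, since otherwise $P$ is bounded and there is nothing to prove.

Draw the $h_j$ independently and uniformly from $[1,2]$. For $a,e\in\cB$ let $\pi(a,e)=\Pr(|h_1a+e|<1)$. This probability is zero if exactly one of $a,e$ is zero. If neither is zero, it is at most $2/|a|$, and it vanishes unless $|a|/2\le|e|\le3|a|$. The set $\cB$ has at most $2x/\eta$ nonzero points in $[-x,x]$. Therefore
\begin{equation}\label{marg}
\sum_e\pi(a,e)\le w(a),\qquad\sum_a\pi(a,e)\le w(e),
\end{equation}
where $w(0)=1$ and $w(x)=24/\eta$ for $x\ne0$.

Let $N'_i$ count the pairs $(a,e)\in\cB^2$ with $|h_ia+e|<1$. By (\ref{marg}), $\mathbb EN'_i\le1+24|\cB|/\eta=O(Q)$. Let $N_i$ count the tuples $(a_j,e_j)_{j=1}^K\in\cB^{2K}$ such that
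\begin{equation}\label{coll}
|h_ja_j+e_j|<1\ \text{ for all }j,\qquad e_i=\sum_{j\ne i}g_{ij}a_j.
\end{equation}
To bound $\mathbb EN_i$, first sum over $a_i$ and over the $e_j$ with $j\ne i$, using (\ref{marg}). The remaining $K$ variables obey one linear equation with nonzero coefficients. For any prescribed $k\ge1$ of them, at most $|\cB|^{k-1}$ solutions have exactly those variables nonzero. Hence
\[
\mathbb EN_i\le1+\sum_{k=1}^K\binom Kk|\cB|^{k-1}(24/\eta)^k=1+\sum_{k=1}^KO(Q^{k-K})=O(1).
\]
By Markov's inequality, outside a set of measure $2^{-c}$ we have $N_i=O(2^c)$ and $N'_i=O(2^cQ)$ for all $i$. Fix such direct gains.

Given all inputs other than $X_i$ and one $X_j$, each value of $T_i$ arises from at most $N'_i$ pairs $(X_i,X_j)$. Thus
\begin{equation}\label{e2}
H(T_i)\ge(2K-1)\log Q-c-O(1).
\end{equation}
Suppose two realizations of $(X_j,X'_j)_{j=1}^K$ give the same $(T_i,V_1,\dots,V_K)$. Their difference satisfies (\ref{coll}); the linear equation holds because its two sides lie in $\cB$ and differ by less than $2$. Hence $H(T_i,V_1,\dots,V_K)\ge2K^2\log Q-c-O(1)$. Each $V_j$ takes $O(Q^{2K-1})$ values, so
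\begin{equation}\label{e3}
H(T_i|V_1,\dots,V_K)\ge K\log Q-c-O(1).
\end{equation}
By (\ref{e1}), (\ref{e2}) and (\ref{e3}), the rate (\ref{rate2}) is at least $(K-1)\log Q-2c-O(1)$. This proves Theorem~\ref{t2}.

\section{Conclusion}\label{s7}
For $K\ge3$, $SNR\ge1$ and $INR\ge1$, we determined the secrecy sum capacity of the real symmetric Gaussian interference channel to within a constant gap outside an outage set. We also determined its secure sum GDoF for every $\alpha\ne1$. For nonzero algebraic cross gains and most direct gains in $[1,2]$, we showed that the s.d.o.f.\ formula of Xie and Ulukus is accurate to within a constant at finite SNR. Our results do not cover the full capacity region or unequal transcendental cross gains, and we do not know whether a formula with a per-user gap independent of $K$ exists.

\end{document}
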